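\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,mathtools,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf I}
\newcommand{\vf}{\mathbf f}
\newcommand{\vg}{\mathbf g}
\newcommand{\vh}{\mathbf h}
\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}
\newcommand{\vz}{\mathbf z}
\newcommand{\vo}{\mathbf 0}
\newcommand{\mJ}{\mathbf J}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title{\bfseries\Large A short proof of the Ipsen--Forrester fixed point formula\\ for single- and multi-layered homogeneous systems}
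\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
For a composition of independent, homogeneous and isotropic Gaussian maps with i.i.d.\ components, Ipsen and Forrester expressed the mean number of fixed points as the mean modulus of the characteristic polynomial of a product of Ginibre matrices. We prove their theorem by evaluating one integral in two ways, once by a change of variables and once by a translation. The Kac--Rice formula is not used, and no probability density appears. The argument gives the corresponding identity for any independent, continuously differentiable layers whose laws are translation invariant.
\end{abstract}

\section{Introduction}

May's analysis of the stability of large complex systems~\cite{May} starts from a fixed point and models the linearised dynamics around it by a random matrix. A non-linear system may have many fixed points, and a local model cannot tell how many. One is thus led to consider a dynamical system
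\begin{equation}\label{dynsys}
\vx(t+1)=\vf(\vx(t)),\qquad \vf:\R^N\to\R^N,
\end{equation}
in which the whole map is random, and to ask for the number $\cN_{\vf}$ of solutions of $\vx=\vf(\vx)$. Fyodorov and Khoruzhenko~\cite{FK} found the mean number of equilibria in a continuous-time Gaussian model. Ipsen and Forrester~\cite{IF} then studied~\eqref{dynsys} with $\vf$ a composition of independent Gaussian layers. Their main theorem identifies $\E[\cN_{\vf}]$ with an average over products of random matrices, and they derive it from the Kac--Rice formula.

In this paper we give a more direct proof. The idea is that, for a map with a translation invariant law, the equations $\vx-\vf(\vx)=\vy$ with different $\vy$ are statistically translates of one another. Instead of fixing $\vy=\vo$ and searching all of space for $\vx$, we may therefore confine $\vx$ to a unit cube and integrate over $\vy$. The second count is an ordinary change of variables.

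The ingredients have a history. The change of variables with multiplicities, or area formula, was applied to random equations by Brillinger~\cite{Bri} and underlies the proofs of the Kac--Rice formula in~\cite{AW,AAL}. Exchanging the roles of $\vx$ and $\vy$ is an instance of the mass transport principle, see e.g.~\cite{LT}, and changes of variables for random shifts of stationary processes go back to Dinges~\cite{Din} and to Geman and Horowitz~\cite{GH}. Closest to our single-layer identity is a formula from cosmology: Kofman et al.~\cite[\S2.2]{Kof} equate the mean number of streams through a point with a mean absolute Jacobian, by a large-volume argument assuming ergodicity. Finally, Duvenaud et al.~\cite{Duv} observed that the Jacobian of certain deep Gaussian processes is a product of independent Gaussian matrices. We claim none of these ideas. Our contribution is to show that together they give a complete and elementary proof of the theorem of~\cite{IF}.

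Section~\ref{model} describes the model and states the theorem, together with a version without Gaussian assumptions. Section~\ref{summary} compares the proof with the Kac--Rice route. The proof itself is in Appendix~\ref{proof}, which can be read directly after Section~\ref{model}. Appendix~\ref{standard} supplies the routine background, including a proof of the area formula.

\section{The model and main results}\label{model}

Fix a depth $D\geq1$ and dimensions $N_0,\ldots,N_D\geq1$ with $N_0=N_D=N$. The map in~\eqref{dynsys} is
\begin{equation}\label{layers}
\vf=\vf^{(1)}\circ\cdots\circ\vf^{(D)},\qquad \vf^{(d)}:\R^{N_d}\to\R^{N_{d-1}}.
\end{equation}
In the model of~\cite{IF}, the layers $\vf^{(1)},\ldots,\vf^{(D)}$ are independent centred Gaussian fields with
\begin{equation}\label{kernel}
\E\big[f^{(d)}_i(\vx)f^{(d)}_j(\vy)\big]
=\delta_{ij}\,\kappa_d\big(\tfrac12\norm{\vx-\vy}^2\big),
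\qquad \kappa_d\in C^2([0,\infty)).
\end{equation}
Such fields have versions with $C^1$ sample paths (see Appendix~\ref{standard}), and it is for these versions that fixed points are counted. The further hypotheses in~\cite{IF}, on the signs of $\kappa_d$ and $\kappa_d'(0)$ and on decay at infinity, will not be needed.

\begin{theorem}[{Ipsen and Forrester~\cite[Theorem 2.1]{IF}}]\label{main}
Let the layers in~\eqref{layers} be independent centred Gaussian fields satisfying~\eqref{kernel}. Let $\mJ_1,\ldots,\mJ_D$ be independent matrices, where $\mJ_d$ has size $N_{d-1}\times N_d$ and i.i.d.\ centred Gaussian entries of variance $\sigma_d^2=-\kappa_d'(0)$. Then $\cN_{\vf}$ is almost surely finite, and
\begin{equation}\label{formula}
\E[\cN_{\vf}]=\E\big[\,\abs{\det(\mJ_1\cdots\mJ_D-\one_N)}\,\big].
\end{equation}
\end{theorem}

The proof is easiest to see once the Gaussian assumption is set aside. We call a random $C^1$ map $\vg$ \emph{homogeneous} if $\vg(\,\cdot+\mathbf a)$ has the same law as $\vg$ for every fixed $\mathbf a$. Its Jacobian matrix $\nabla\vg(\vx)$ then has the same law at every point $\vx$.

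\begin{proposition}\label{general}
Let the layers in~\eqref{layers} be independent homogeneous random $C^1$ maps. Then~\eqref{formula} holds, as an identity in $[0,\infty]$, with $\mJ_d=\nabla\vf^{(d)}(\vo)$.
\end{proposition}

Here $\cN_{\vf}$ counts all fixed points, degenerate or not, and is not assumed to be finite. The form of the kernel~\eqref{kernel} serves only to check the hypotheses and to identify the law of $\mJ_d$.

The case $N=D=1$ already shows the mechanism. Consider the graph of $f$ over $[0,1]$ and its intersections with the parallel lines $x\mapsto x-y$. Integrated over $y$, the number of intersections is the total variation $\int_0^1\abs{1-f'(x)}\,dx$, whose mean is $\E\abs{1-f'(0)}$. On the other hand, sliding the picture horizontally by $-y$ preserves the law of $f$, turns the line into the diagonal, and moves the window to $[-y,1-y]$. As $y$ runs over $\R$, each fixed point stays in this window for exactly one unit of $y$. So the same mean equals $\E[\cN_f]$.

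\section{Summary and outlook}\label{summary}

The proof in~\cite{IF} treats the intermediate states as extra unknowns and applies the Kac--Rice formula in dimension $N_0+\cdots+N_{D-1}$. It then shows that the enlarged Gaussian field and its Jacobian are independent at each point, reduces a cyclic block determinant, and integrates a product of Gaussian densities. None of these steps occurs here. We stay in dimension $N$, which is possible because a composition of independent layers remains homogeneous even though it need not remain Gaussian. The matrix product is then just the chain rule.

The larger saving is the Kac--Rice formula itself. The area formula readily gives it for almost every level $\vy$, but fixed points correspond to the particular level $\vy=\vo$. Even the streamlined proof of Armentano, Aza\"is and Le\'on~\cite[\S\S4--5]{AAL} reaches a prescribed level by way of a Bulinskaya-type lemma to exclude degenerate solutions, a truncation, and a proof of continuity in the level. For the present problem, one translation replaces all three.

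We have not revisited the large-$N$ analysis of the matrix average in~\cite[\S3]{IF}, which is a separate random matrix problem. Our argument also concerns only the mean. A translation preserves the distance between two fixed points, so it cannot reduce higher moments to an average at a single point. For a recent replica calculation of the typical number of equilibria in the model of~\cite{FK}, see~\cite{LLR}.

\appendix

\section{Proof of main theorem}\label{proof}

We prove Proposition~\ref{general}, first for one layer and then for several, and finally specialise to Gaussian layers. Let $Q=[0,1]^N$. We use the area formula, which states that every $C^1$ map $\vg:\R^N\to\R^N$ satisfies
\begin{equation}\label{area}
\int_{\R^N}\#\{\vx\in Q:\vg(\vx)=\vy\}\,d\vy=\int_Q\abs{\det\nabla\vg(\vx)}\,d\vx.
\end{equation}
The integrands below are non-negative and measurable (Appendix~\ref{standard}), so Tonelli's theorem allows us to interchange integrals and expectations.

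\paragraph{Single-layer case:}
Let $\vf:\R^N\to\R^N$ be any homogeneous random $C^1$ map, and put
\[
n(\vf,\vy)=\#\{\vx\in Q:\vx-\vf(\vx)=\vy\}.
\]
We evaluate the integral of $\E[n(\vf,\vy)]$ in two ways. By~\eqref{area} and homogeneity,
\begin{equation}\label{first}
\int_{\R^N}\E[n(\vf,\vy)]\,d\vy
=\int_Q\E\abs{\det(\one_N-\nabla\vf(\vx))}\,d\vx
=\E\abs{\det(\nabla\vf(\vo)-\one_N)}.
\end{equation}
Alternatively, for each fixed $\vy$ we may replace $\vf$ inside the expectation by $\vf(\,\cdot-\vy)$, which has the same law. The equation $\vx-\vf(\vx-\vy)=\vy$ says precisely that $\vz=\vx-\vy$ is a fixed point of $\vf$. Hence
\begin{equation}\label{second}
\int_{\R^N}\E[n(\vf,\vy)]\,d\vy
=\E\int_{\R^N}\#\{\vz:\vf(\vz)=\vz,\ \vz+\vy\in Q\}\,d\vy
=\E[\cN_{\vf}],
\end{equation}
because each fixed point $\vz$ contributes $\operatorname{vol}(Q-\vz)=1$ to the inner integral. (If there are infinitely many, the inner integral is infinite, as one sees by keeping any finite number of them.) Comparing~\eqref{first} and~\eqref{second} gives
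\begin{equation}\label{single}
\E[\cN_{\vf}]=\E\abs{\det(\nabla\vf(\vo)-\one_N)}.
\end{equation}

\paragraph{Multi-layer case:}
Translating the argument of the composition~\eqref{layers} affects only the innermost layer $\vf^{(D)}$, which is homogeneous and independent of the others. So $\vf$ is homogeneous and~\eqref{single} applies to it. It remains to see that $\nabla\vf(\vo)$ has the law of $\mJ_1\cdots\mJ_D$. Write $\vg_d=\vf^{(d)}\circ\cdots\circ\vf^{(D)}$. For $d<D$, the chain rule gives
\[
\nabla\vg_d(\vo)=\nabla\vf^{(d)}\big(\vg_{d+1}(\vo)\big)\,\nabla\vg_{d+1}(\vo).
\]
Condition on $\vg_{d+1}$. This fixes the point $\vg_{d+1}(\vo)$ and leaves the law of $\vf^{(d)}$ unchanged, so by homogeneity the first factor has the law of $\mJ_d$, whatever $\vg_{d+1}$ may be. In particular, it is independent of the second factor. Descending induction from $\nabla\vg_D(\vo)=\mJ_D$ shows that $\nabla\vg_d(\vo)$ has the law of $\mJ_d\cdots\mJ_D$. Taking $d=1$ proves Proposition~\ref{general}.

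\paragraph{Gaussian layers:}
A centred Gaussian field with kernel~\eqref{kernel} is homogeneous, since the kernel determines the law and depends only on $\vh=\vx-\vy$. Its derivatives are jointly Gaussian and centred, and differentiating the kernel gives
\begin{equation}\label{derivative}
\E\big[\partial_kf^{(d)}_i(\vx)\,\partial_\ell f^{(d)}_j(\vy)\big]
=-\delta_{ij}\Big(\delta_{k\ell}\,\kappa_d'\big(\tfrac12\norm{\vh}^2\big)
+h_kh_\ell\,\kappa_d''\big(\tfrac12\norm{\vh}^2\big)\Big).
\end{equation}
At $\vh=\vo$ this equals $\sigma_d^2\delta_{ij}\delta_{k\ell}$, so the entries of $\nabla\vf^{(d)}(\vo)$ are i.i.d.\ with variance $\sigma_d^2$. Proposition~\ref{general} now yields~\eqref{formula}. The right-hand side is finite, because the determinant is a polynomial in Gaussian variables, so $\cN_{\vf}<\infty$ almost surely. This proves Theorem~\ref{main}.\qed

\section{Standard background}\label{standard}

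The following three facts are textbook material, and a rigorous Kac--Rice argument rests on them too. We include the usual proofs to make the paper self-contained.

\paragraph{The area formula:}
Let $C=\{\vx\in Q:\det\nabla\vg(\vx)=0\}$. By the inverse function theorem, $Q\setminus C$ is a countable disjoint union of Borel sets $B_i$, each contained in an open set on which $\vg$ is a diffeomorphism. The ordinary change of variables gives $\operatorname{vol}\vg(B_i)=\int_{B_i}\abs{\det\nabla\vg}$, and summing over $i$ gives~\eqref{area} with $Q\setminus C$ in place of $Q$. The set $C$ adds nothing to the right-hand side. It adds nothing to the left-hand side either, because $\vg(C)$ is a null set. Indeed, cut $Q$ into $m^N$ cubes of side $1/m$. Since $\nabla\vg$ is uniformly continuous on $Q$, the image of a cube meeting $C$ lies within distance $o(1/m)$ of an $(N-1)$-dimensional disc of radius $O(1/m)$, uniformly over such cubes. These images have total volume at most $m^N\cdot o(m^{-N})\to0$.

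\paragraph{Measurability:}
We give spaces of $C^1$ maps the topology of locally uniform convergence of the map and its derivative. The Borel $\sigma$-algebra is generated by point evaluations, and composition and translation are continuous. Consider the pairs $(\vf,\vy)$ for which $\vx-\vf(\vx)=\vy$ has $k$ solutions in $Q$ at mutual distances at least $1/m$. They form a closed set, since $Q$ is compact, and the union of these sets over $m$ is $\{n\geq k\}$. Thus $n(\vf,\vy)$ and $n(\vf(\,\cdot-\vy),\vy)$ are jointly Borel in $(\vf,\vy)$. The integral of the latter over $\vy$ is $\cN_{\vf}$, which is therefore a random variable.

\paragraph{Sample paths:}
Let $u$ be a component of a Gaussian layer. Its covariance is $C^2$, so it has mean-square partial derivatives $u_k$, which are centred Gaussian fields with covariance given by~\eqref{derivative}. Since $\kappa_d\in C^2$, the increments of $u$ and $u_k$ over a small step $\vh$ have variance $O(\norm{\vh}^2)$, and hence $p$-th absolute moments $O(\norm{\vh}^p)$ for every $p$. By Kolmogorov's continuity criterion, such a bound for one $p>N_d$ yields continuous versions. For these, the identity
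\[
u(\vx+t\mathbf e_k)-u(\vx)=\int_0^tu_k(\vx+s\mathbf e_k)\,ds
\]
holds almost surely for each $(\vx,t)$. By continuity, it holds almost surely for all $(\vx,t)$ at once. So $u$ is $C^1$, with $\partial_ku=u_k$.

\begin{thebibliography}{99}

\bibitem{AAL}
D.~Armentano, J.-M.~Aza\"is and J.~R.~Le\'on,
\emph{On a general Kac--Rice formula for the measure of a level set},
arXiv:2304.07424.

\bibitem{AW}
J.-M.~Aza\"is and M.~Wschebor,
\emph{Level Sets and Extrema of Random Processes and Fields},
Wiley, 2009.

\bibitem{Bri}
D.~R.~Brillinger,
\emph{On the number of solutions of systems of random equations},
Ann. Math. Statist. \textbf{43} (1972), 534--540.

\bibitem{Din}
H.~Dinges,
\emph{Random shifts of stationary processes},
Proc. Fifth Berkeley Sympos. Math. Statist. Probab., Vol.~II, Part~1, Univ. California Press, 1967, 99--116.

\bibitem{Duv}
D.~Duvenaud, O.~Rippel, R.~P.~Adams and Z.~Ghahramani,
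\emph{Avoiding pathologies in very deep networks},
Proc. AISTATS 2014, 202--210.

\bibitem{FK}
Y.~V.~Fyodorov and B.~A.~Khoruzhenko,
\emph{Nonlinear analogue of the May--Wigner instability transition},
Proc. Natl. Acad. Sci. USA \textbf{113} (2016), 6827--6832.

\bibitem{GH}
D.~Geman and J.~Horowitz,
\emph{Random shifts which preserve measure},
Proc. Amer. Math. Soc. \textbf{49} (1975), 143--150.

\bibitem{IF}
J.~R.~Ipsen and P.~J.~Forrester,
\emph{Kac--Rice fixed point analysis for single- and multi-layered complex systems},
arXiv:1807.05790.

\bibitem{Kof}
L.~Kofman, E.~Bertschinger, J.~M.~Gelb, A.~Nusser and A.~Dekel,
\emph{Evolution of one-point distributions from Gaussian initial fluctuations},
Astrophys. J. \textbf{420} (1994), 44; arXiv:astro-ph/9311028.

\bibitem{LLR}
B.~Lacroix-A-Chez-Toine, P.~Le~Doussal and V.~Ros,
\emph{Typical number and stability of equilibria in large non-reciprocal complex systems},
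arXiv:2611.08324.

\bibitem{LT}
G.~Last and H.~Thorisson,
\emph{Invariant transports of stationary random measures and mass-stationarity},
Ann. Probab. \textbf{37} (2009), 790--813.

\bibitem{May}
R.~M.~May,
\emph{Will a large complex system be stable?},
Nature \textbf{238} (1972), 413--414.

\end{thebibliography}

\end{document}
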